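\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[margin=1.0in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[The strong equilibrium property of optimal mild equilibria]{The strong equilibrium property of optimal mild equilibria: almost surely for elliptic diffusions, uniformly for Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
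Bayraktar, Zhang and Zhou proved that an optimal mild equilibrium of a time-inconsistent stopping problem for a continuous-time Markov chain is a strong equilibrium, and asked about diffusions. We consider uniformly elliptic diffusions in any dimension, with bounded drift and bounded Lipschitz diffusion matrix. The payoff is nonnegative, bounded and continuous, and the discount function is $C^2$ and log-convex with $\delta''(0)>\delta'(0)^2$. We show that the strong equilibrium condition holds almost surely at the state where an optimal mild equilibrium is entered from its continuation region. No regularity of the stopping region is assumed. Where the payoff and the coefficients are smooth, the condition also holds at Lebesgue-almost every point of the stopping region. An exceptional set cannot be avoided in general. For chains with bounded rates, bounded payoff and log-subadditive discounting, we make the original theorem uniform in the state, the chain and the payoff. When $\delta$ is $C^1$, we also find the sharp horizon within which no deviation by a stopping time is profitable.
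\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a time-homogeneous Markov process, $f\ge0$ a bounded payoff, and $\delta$ a discount function decreasing from $1$ to $0$. Unless $\delta$ is exponential, a solution of
\begin{equation}\label{problem}
\sup_\tau\E_x[\delta(\tau)f(X_\tau)]
\end{equation}
may be abandoned by the agent's later selves. Consistent planning, in the sense of Strotz \cite{Strotz}, asks for a stopping region that every self is willing to follow. For a Borel set $S$ and $\eps\ge0$, put
\[
\tau_S^\eps:=\inf\{t\ge\eps:X_t\in S\},\qquad J^\eps(x,S):=\E_x[\delta(\tau_S^\eps)f(X_{\tau_S^\eps})].
\]
We omit the superscript when $\eps=0$. A payoff collected at time $\infty$ is zero.

\begin{defn}
$S$ is a \emph{mild equilibrium} if $f(x)\le J(x,S)$ for all $x\notin S$. It is an \emph{optimal} mild equilibrium if, in addition, $J(\cdot,S)\ge J(\cdot,R)$ for every mild equilibrium $R$.
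\end{defn}

These notions come from \cite{HN,HZ}, and we use them in the form given in \cite{BZZ}. They do not test whether a self who is told to stop would rather wait. The \emph{weak} equilibria of \cite{CL} test this to first order in the waiting time. Bayraktar, Zhang and Zhou \cite{BZZ} introduced an exact test.

\begin{defn}
A mild equilibrium $S$ is \emph{strong at $x$} if
\begin{equation}\label{strong}
f(x)\ge J^\eps(x,S)\quad\text{for all sufficiently small }\eps>0.
\end{equation}
It is a \emph{strong equilibrium} if it is strong at every $x\in S$.
\end{defn}

By \cite[Theorem 2.1]{BZZ}, an optimal mild equilibrium is strong when $X$ is an irreducible Markov chain with bounded rates and $\delta$ is non-exponential, log-subadditive and differentiable at $0$. The proof deletes one state from $S$, which has no effect for a process that does not hit points. The diffusion case is left open in \cite{BZZ}. Huang and Wang \cite[Section 1.1]{HW}, who construct optimal equilibria in several dimensions, raise the question again for that setting.

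There are two closely related results. In dimension one, for piecewise $C^2$ payoffs and stopping regions with simple boundaries, Bayraktar, Wang and Zhou \cite{BWZ} prove that optimal mild equilibria are weak. Under a further condition on the stopping region, they show that the smallest one is strong. In several dimensions, Wang and Zhou \cite{WZ} recently constructed weak equilibria on a finite horizon under decreasing impatience. Their estimate bounds the gain from waiting by $o(\eps)$ and does not determine its sign.

Our main result, Theorem \ref{T1}, gives an almost sure answer to the question for uniformly elliptic diffusions in every dimension, with any bounded continuous payoff. It requires $\delta$ to be $C^2$ and log-convex with $\delta''(0)>\delta'(0)^2$. This is more than log-subadditivity, but it covers hyperbolic, generalized hyperbolic and pseudo-exponential discounting. Started in the continuation region, the process almost surely enters $S$ only at states where \eqref{strong} holds, and the loss from waiting there is at least $\eps^{2-\gamma}$ for some $\gamma>0$. For smooth data, \eqref{strong} also holds Lebesgue-a.e. in $S$. We do not obtain \eqref{strong} at every point, and Section \ref{S4} checks that this is impossible under our assumptions.

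The proof subsidizes waiting at a small rate $\theta$. If the selves in $S$ responded strongly, the benefit they pass on to earlier selves could replace the subsidy, and a better equilibrium would exist. So the subsidy is worth at most about $\theta^2$ at a typical stopping state. On the other hand, an argument from the theory of harmonic measure shows that a short wait at such a state collects a relatively large subsidy. Waiting must therefore be costly there.

Our second result, Theorem \ref{T2}, strengthens \cite[Theorem 2.1]{BZZ} in its own setting. The range of $\eps$ in \eqref{strong} depends only on $\delta$ and a bound for the rates. If $\delta$ is $C^1$, then $\eps$ can be replaced by any stopping time bounded by an explicit constant, and this constant is sharp. (The ``almost strong'' equilibria of \cite{Zhou}, for chains on a finite horizon, are a different notion from those studied here.)

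Section 2 states and proves both theorems. Section 3 computes the sharp constant for weighted discount functions, and Section 4 concerns the exceptional set.

\section{The Main Results}

Throughout, $\delta$ is nonincreasing with $\delta(0)=1$ and $\delta(\infty)=0$, and $\rho:=-\delta'(0)$. We first let $X$ be the diffusion in $\R^d$, $d\ge1$, with generator $L=\frac12\sum_{i,j}a_{ij}\partial_{ij}+b\cdot\nabla$.

\begin{assumption}\label{A1}
(i) The symmetric matrix $a$ is bounded, Lipschitz and uniformly elliptic, and $b$ is bounded and Borel.

(ii) $f$ is nonnegative, bounded, continuous and not identically zero.
\end{assumption}

\begin{assumption}\label{A2}
$\delta$ is positive, log-convex and $C^2$ on $[0,\infty)$, and $\kappa:=\delta''(0)-\rho^2>0$.
\end{assumption}

Log-convexity expresses decreasing impatience, and $\kappa>0$ makes it strict at time $0$. Assumption \ref{A2} holds for $\delta(t)=\int e^{-rt}F(dr)$ whenever $F$ is a nondegenerate probability measure on $(0,\infty)$ with finite variance.

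Let $S^*:=\{x:\PP_x(\tau_S=0)=1\}$ be the fine closure of a Borel set $S$. It is Borel, $\tau_{S^*}=\tau_S$ a.s., and $X_{\tau_S}\in S^*$ a.s. on $\{\tau_S<\infty\}$; see \cite[Section 3.1]{HW}. We need only the following consequence of optimality.

\begin{defn}
A mild equilibrium $S$ is \emph{undominated} if $J(\cdot,S^*\cap D)\le J(\cdot,S)$ for every closed set $D$ such that $S^*\cap D$ is a mild equilibrium.
\end{defn}

\begin{remark}\label{R1}
Every optimal mild equilibrium is undominated. So is every closed mild equilibrium that is minimal among closed ones, and such a set always exists. Indeed, $\R^d$ is mild. If closed mild equilibria $S_n$ decrease to $S$, then $\tau_{S_n}\uparrow\tau_S$ by path continuity, so $J(\cdot,S)=\lim J(\cdot,S_n)\ge f$. By the Lindel\"of property, the intersection of a chain of closed sets is that of a decreasing sequence from the chain, so Zorn's lemma applies.
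\end{remark}

\begin{thm}\label{T1}
Let Assumptions \ref{A1} and \ref{A2} hold. Let $S$ be an optimal mild equilibrium or, more generally, an undominated one.

(i) There is $\gamma>0$, depending only on $d$ and the constants in Assumption \ref{A1}(i), with the following property. For every $x\in\R^d$, $\PP_x$-a.s. on $\{0<\tau_S<\infty\}$, the state $\xi=X_{\tau_S}$ satisfies
\[
f(\xi)-J^\eps(\xi,S)\ge\eps^{2-\gamma}\quad\text{for all sufficiently small }\eps>0.
\]

(ii) If $f$ and $Lf$ are $C^2$ on an open set $O$, then for Lebesgue-a.e. $x\in S^*\cap O$,
\[
\liminf_{\eps\downarrow0}\frac{f(x)-J^\eps(x,S)}{\eps}\ge\rho f(x)-Lf(x)>0.
\]
\end{thm}

Since $X_s$ has a density for $s>0$, Theorem \ref{T1} and Remark \ref{R1} give an existence result.

\begin{cor}
Let Assumptions \ref{A1} and \ref{A2} hold, and let $f$ and $Lf$ be $C^2$ outside a closed Lebesgue-null set. Then there is a closed mild equilibrium $S$ which, for a.e. initial state, is strong at $X_{\tau_S}$ a.s. on $\{\tau_S<\infty\}$. With $\tau^s_S$ in place of $\tau_S$, for any fixed $s>0$, this holds for every initial state.
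\end{cor}

For the second theorem, fix $\lambda>0$ and let $T_1,T_2,\dots$ be independent exponential variables of rate $\lambda$. Put $\delta_n(t):=\E[\delta(t+T_1+\dots+T_n)]$, with $\delta_0=\delta$, and
\[
\beta:=\delta_1(0),\qquad r_\lambda:=\lambda(1-\beta)/\beta .
\]

\begin{thm}\label{T2}
Let $\delta$ be non-exponential, differentiable at $0$, and log-subadditive, i.e., $\delta(s+t)\ge\delta(s)\delta(t)$. Let $X$ be a Markov chain on a countable set with total jump rates at most $\lambda$, let $f\ge0$ be bounded, and let $S$ be an optimal mild equilibrium.

(i) There is $\eps_0>0$, depending only on $\lambda$ and $\delta$, such that $f(x)\ge J^\eps(x,S)$ for all $x\in S$ and $\eps\le\eps_0$.

(ii) Suppose also that $\delta$ is $C^1$, and let
\begin{equation}\label{tstar}
t_*:=\inf\big\{t\ge0:\ \lambda\delta_n(t)>\delta_{n+1}(0)\,(\lambda\delta(t)-\delta'(t))\text{ for some }n\ge0\big\}.
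\end{equation}
Then $0<t_*<\infty$. For every state $x$ and every stopping time $\zeta\le t_*$,
\begin{equation}\label{adaptive}
\E_x[\delta(\tau_S^\zeta)f(X_{\tau_S^\zeta})]\le J(x,S).
\end{equation}
No number larger than $t_*$ has this property for all such $X$ and $f$.
\end{thm}

Part (i) already contains \cite[Theorem 2.1]{BZZ}.

\subsection{Proof of Theorem \ref{T1}}

We replace $S$ by $S^*$ and write
\[
\tau:=\tau_S,\qquad V:=J(\cdot,S)\ge f,\qquad w(x):=\E_x[\tau\wedge1].
\]
Let $(P_t)$ be the semigroup of $X$, and let $\bP:=\int\PP_y\,dy$. ``Measurable'' means universally measurable. The positive constants $c,C$ may change from line to line.

The process is strong Feller \cite{SV}. By \cite{Aronson}, its transition density satisfies
\begin{equation}\label{gauss}
C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\le p_t(x,y)\le Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad 0<t\le1.
\end{equation}
Since the coefficients are bounded, paths are locally H\"older continuous of every order below $1/2$, and
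\begin{equation}\label{exit}
\PP_x\Big(\sup_{s\le t}|X_s-x|\ge r\Big)\le Ce^{-r^2/(Ct)},\qquad 0<t\le1.
\end{equation}
The next lemma is a substitute for reversibility.

\begin{lemma}\label{Lrev}
For each $\eta\in(0,1)$ there is $c_\eta<\infty$ with the following property. Let $K$ be a ball, let $A$ be a measurable set of paths on $[0,s]$ that begin and end in $K$, and let $\hat A$ be its time reversal. Then $\bP(A)\le C_{K,\eta}\,e^{c_\eta s}\,\bP(\hat A)^{1-\eta}$.
\end{lemma}

\begin{proof}
Define $\mathbf Q$ like $\bP$, but for the generator $\frac12\operatorname{div}(a\nabla)$. Its transition density is symmetric, so $\mathbf Q(A)=\mathbf Q(\hat A)$. The two generators differ by a bounded drift. By Girsanov's theorem, the two laws on $[0,s]$ from a given point are equivalent, and both Radon--Nikodym derivatives have $L^q$ norm at most $e^{c(q)s}$. Two applications of H\"older's inequality give
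\[
\bP(A)\le Ce^{c(q)s}\mathbf Q(\hat A)^{1-1/q}\le Ce^{2c(q)s}\bP(\hat A)^{(1-1/q)^2}.
\]
Choose $q$ so that $(1-1/q)^2=1-\eta$.
\end{proof}

\subsubsection{Subsidized waiting}
Fix $\Lambda\ge\rho$ and let $h:=\delta'+\Lambda\delta$. For a Borel set $R$, define
\[
G_R\phi(x):=\E_x\int_0^{\tau_R}e^{-\Lambda s}\phi(X_s)\,ds,\quad H_R\phi(x):=\E_x[e^{-\Lambda\tau_R}\phi(X_{\tau_R})],\quad W_R(x):=\E_x[h(\tau_R)f(X_{\tau_R})],
\]
and put $W:=W_S$. Differentiating $e^{-\Lambda s}\delta(t-s)$ in $s$ gives
\begin{equation}\label{duhamel}
\delta(t)=e^{-\Lambda\eps}\delta(t-\eps)+\int_0^\eps e^{-\Lambda s}h(t-s)\,ds,\qquad 0\le\eps\le t.
\end{equation}
Taking $\eps=t=\tau_R$ and using the Markov property,
\begin{equation}\label{rep}
J(\cdot,R)=G_RW_R+H_Rf.
\end{equation}
On a finite horizon, this representation is \cite[Lemma 2.1]{WZ}. The inequality $\Gamma\ge0$ below, the contraction step \eqref{contract}, and a counterpart of Lemma \ref{Lblock}(i) also appear in \cite[(2.8), Lemma 3.2, Remark 3.1]{WZ}. To go beyond first order we need quantitative versions of them.

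\begin{lemma}\label{Ldisc}
We have $h\ge0$, $\bar h:=\sup h<\Lambda$, and
\[
\Gamma(t,s):=h(t+s)-h(t)\delta(s)\ge c\,e^{-\Lambda(t+s)}(s\wedge1),\qquad s,t\ge0.
\]
\end{lemma}

\begin{proof}
The function $\psi:=\rho+\delta'/\delta$ is nondecreasing, with $\psi(0)=0$ and $\psi'(0)=\kappa$. Hence $\delta(t)\ge e^{-\rho t}$, $\rho>0$, and $h=(\psi+\Lambda-\rho)\delta\ge0$. Since $h\le\Lambda\delta$ and $h(0)<\Lambda$, we have $\bar h<\Lambda$.

Write $\delta(t+s)=\delta(t)\delta(s)e^{I}$, where $I:=\int_0^s(\psi(t+u)-\psi(u))\,du\ge0$. Then
\[
\Gamma(t,s)\ge e^{-\rho(t+s)}\big[\psi(t+s)-\psi(t)+I\psi(t)\big].
\]
Choose $t_0\le1$ with $\psi'\ge\kappa/2$ on $[0,2t_0]$. If $t\le t_0$, then $\psi(t+s)-\psi(t)\ge\kappa(s\wedge t_0)/2$. If $t\ge t_0$, then $I\psi(t)\ge(\kappa t_0/2)^2(s\wedge t_0)$.
\end{proof}

For a bounded measurable subsidy $k\ge0$, consider the time-consistent problem
\[
U_k(x):=\sup_T\E_x\Big[\int_0^Te^{-\Lambda s}(W+k)(X_s)\,ds+e^{-\Lambda T}f(X_T)\Big].
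\]
Subtracting the continuous function $G_\emptyset(W+k)$ turns it into a discounted stopping problem with a bounded continuous reward. By the classical theory \cite[Chapter 3]{Shiryaev}, the set $D_k:=\{U_k=f\}$ is closed, its entry time is optimal, and for every stopping time $T$,
\begin{equation}\label{super}
U_k(x)\ge\E_x\Big[\int_0^Te^{-\Lambda s}(W+k)(X_s)\,ds+e^{-\Lambda T}U_k(X_T)\Big].
\end{equation}
Taking $T=\tau$ and using \eqref{rep}, we get
\begin{equation}\label{v}
v_k:=U_k-V-G_Sk\ \ge\ H_S(U_k-f)\ \ge\ 0.
\end{equation}
If $y\in D_k$, then $U_k(y)\le V(y)$. By \eqref{v}, $\tau$ is then optimal from $y$, and $X_\tau\in D_k$ $\PP_y$-a.s. on $\{\tau<\infty\}$. So it is optimal to wait first for $D_k$ and then for $S$, and the resulting time is a.s. the entry time of $R_k:=S\cap D_k$. Thus
\begin{equation}\label{opt}
U_k=G_{R_k}(W+k)+H_{R_k}f.
\end{equation}

\begin{lemma}\label{Lblock}
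(i) $U_0=V$. Consequently $e^{-\Lambda t}P_tV\le V$ and $v_k\le(G_{R_k}-G_S)k$.

(ii) For every ball $K$ there are $\theta_0,C_0>0$ with the following property. If $0<\theta\le\theta_0$, $A\subset K$ is measurable, and $v_{\theta\1_A}\ge C_0\theta^2$ on $A$, then $A=\emptyset$.
\end{lemma}

\begin{proof}
Fix $k$, and let $R:=R_k$, $T:=\tau_R\ge\tau$ and $u:=J(\cdot,R)-V$. The strong Markov property at $\tau$ gives $W_R=W+Y+Z$, where
\[
Y(x):=\E_x[h(\tau)u(X_\tau);\tau<\infty],\qquad Z(x):=\E_x[\Gamma(\tau,T-\tau)f(X_T);T<\infty]\ge0.
\]
Subtracting \eqref{opt} from \eqref{rep},
\begin{equation}\label{ueq}
u=(U_k-V)+G_R(Z-k)+G_RY.
\end{equation}
Here $U_k\ge V$ and $G_RY\ge-(\bar h/\Lambda)\|u^-\|_\infty$. Therefore
\begin{equation}\label{contract}
\|u^-\|_\infty\le\|(k-Z)^+\|_\infty/(\Lambda-\bar h).
\end{equation}
Suppose $Z\ge k$. Then $u\ge0$, so $R$ is mild. Since $S$ is undominated, $u=0$. By \eqref{ueq} we conclude that
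\begin{equation}\label{implication}
Z\ge k\quad\Longrightarrow\quad U_k=V.
\end{equation}
Taking $k=0$ gives $U_0=V$. The rest of (i) follows from \eqref{super} and from the bound $U_k\le U_0+G_Rk$, which is a consequence of \eqref{opt}.

For (ii), let $k=\theta\1_A$. By (i) and \eqref{gauss}, $V\ge e^{-\Lambda}P_1f$ is bounded away from zero on $K$. By \eqref{contract}, we can choose $\theta_0$ small and $N\ge1$ large, independently of $A$, so that
\[
\E_y[f(X_T);T\le N]\ge V(y)-\frac{\theta}{\Lambda-\bar h}-\delta(N)\|f\|_\infty\ge c,\qquad y\in K.
\]
The Markov property and Lemma \ref{Ldisc} now give, for every $x$,
\begin{align*}
\frac{v_k(x)}\theta&\le\E_x\int_\tau^Te^{-\Lambda s}\1_K(X_s)\,ds\le\frac1c\,\E_x\int_\tau^Te^{-\Lambda s}f(X_T)\1_{\{T\le s+N\}}\,ds\\
&\le\frac{e^{\Lambda N}}c\,\E_x\big[e^{-\Lambda T}((T-\tau)\wedge N)f(X_T);T<\infty\big]\le C_0Z(x).
\end{align*}
If $v_k\ge C_0\theta^2$ on $A$, then $Z\ge k$ everywhere. By \eqref{implication}, $v_k\le0$, so $A$ is empty.
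\end{proof}

We next turn Lemma \ref{Lblock}(ii) into a bound on average. The proof borrows the peeling argument by which a graph of large average degree is shown to contain a subgraph of large minimum degree.

\begin{prop}\label{Psub}
Let $\eta\in(0,1)$ and $\Lambda>\rho\vee(c_\eta/\eta)$. Then for every ball $K$,
\[
\int_Kv_{\theta\1_K}(y)\,dy=O(\theta^{2-2\eta}),\qquad\theta\downarrow0.
\]
\end{prop}

\begin{proof}
Let $k=\theta\1_K$ and $R=R_k$. Consider the positive kernel $N:=G_R-G_S$ and the measure $\pi(dy,dz):=dy\,N(y,dz)$ on $K\times K$. Its total mass $m$ is at most $|K|/\Lambda$, and $\int_Kv_k\le\theta m$ by Lemma \ref{Lblock}(i). We may assume $m>0$.

For measurable $B\subset K\times K$,
\[
\pi(B)=\int_0^\infty e^{-\Lambda s}\,\bP\big((X_0,X_s)\in B,\ X\text{ meets $S$ but not $R$ during }[0,s]\big)\,ds.
\]
The condition involving $S$ and $R$ is invariant under time reversal. Let $\hat B$ be $B$ with its coordinates exchanged. By Lemma \ref{Lrev} and H\"older's inequality in $s$,
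\begin{equation}\label{quasi}
\pi(B)\le C\Big(\int_0^\infty e^{(c_\eta/\eta-\Lambda)s}ds\Big)^\eta\pi(\hat B)^{1-\eta}\le C\pi(\hat B)^{1-\eta},
\end{equation}
with $C$ independent of $\theta$.

Put $\theta':=\sqrt{\theta m}$, which is at most $\theta_0$ for small $\theta$. Define $K_0:=K$ and
\[
K_{n+1}:=\{y\in K_n:\ \theta'N\1_{K_n}(y)-\theta N\1_K(y)\ge C_0\theta'^2\},\qquad A:=\bigcap_nK_n.
\]
Using $\tau_R$ in the problem with subsidy $k':=\theta'\1_A$ gives $U_{k'}\ge U_k+G_R(k'-k)$. Hence $v_{k'}\ge v_k+N(k'-k)\ge N(k'-k)$. Since $N\1_{K_n}\downarrow N\1_A$, we get $v_{k'}\ge C_0\theta'^2$ on $A$. By Lemma \ref{Lblock}(ii), $A=\emptyset$.

Each $y\in K$ therefore has a last index $n(y)$ with $y\in K_{n(y)}$, and
\[
\theta'N\1_{K_{n(y)}}(y)<\theta N\1_K(y)+C_0\theta'^2.
\]
Integrating over $K$,
\[
m_+:=\pi\{(y,z):n(z)\ge n(y)\}\le(1+C_0|K|)\sqrt{\theta m}.
\]
By \eqref{quasi}, $m-m_+\le Cm_+^{1-\eta}$. As $m_+$ is bounded, $m\le C(\theta m)^{(1-\eta)/2}$. Hence $m\le C\theta^{(1-\eta)/(1+\eta)}\le C\theta^{1-2\eta}$.
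\end{proof}

\subsubsection{The continuation region near a typical stopping state}
The next two results hold for any Borel set $S$. The first adapts the alternative for cubes that Bourgain \cite{Bourgain} used to bound the dimension of harmonic measure. A closely related quantitative statement for random walks is due to Bolthausen and M\"unch-Berndl \cite{BM}.

\begin{lemma}\label{Lcube}
There is $\alpha\in(0,1/4]$, depending only on $d$ and the constants in \eqref{gauss} and \eqref{exit}, such that for every cube $Q_0$ of side $\ell_0\le1$,
\[
\int_{Q_0\cap\{w\le t\}}\PP_y(\tau>\ell_0^2)\,dy=O(t^{1+\alpha}),\qquad t\downarrow0.
\]
\end{lemma}

\begin{proof}
Let $M$ be a multiple of $4$, and let $\alpha\le1/4$ satisfy $M^{4\alpha}\le2$. Both are fixed below. Subdivide $Q_0$ repeatedly into $M^d$ equal children, so that cubes of generation $j$ have side $\ell_j=\ell_0M^{-j}$. Let $n$ be the largest integer with $\ell_n^2\ge2t$. By Markov's inequality,
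\begin{equation}\label{half}
\PP_y(\tau\le\ell_n^2)\ge1/2\quad\text{whenever }w(y)\le t.
\end{equation}
Set $t_j:=2M\ell_{j+1}^2$ and $s_j:=\sum_{i<j}t_i\le\ell_0^2$. Define
\[
\phi(y):=\1_{\{w(y)\le t\}}\PP_y(\tau>\ell_0^2)^\alpha,
\]
and, for a cube $Q$ of generation $j\le n$,
\[
\omega(Q):=\sup_{y\in\overline Q}\PP_y(\tau>s_j),\qquad\Phi(Q):=\omega(Q)^\alpha\,|Q|\,M^{-4\alpha(n-j)}.
\]
Note that $\omega$ does not increase from a cube to its children. We prove by downward induction on $j$ that
\begin{equation}\label{claim}
\int_Q\phi\le\Phi(Q).
\end{equation}
This is clear for $j=n$. Let $j<n$, and assume it for all later generations.

\emph{Case 1: some child $Q'$ has $\int_{Q'}\phi\le\frac12\Phi(Q')$.} Summing over the children,
\begin{equation}\label{case1}
\int_Q\phi\le(1-\tfrac12M^{-d})M^{4\alpha}\Phi(Q).
\end{equation}

\emph{Case 2: every child $Q'$ has $\int_{Q'}\phi>\frac12\Phi(Q')$.} Fix a child $Q'$, write $\ell=\ell_{j+1}$, and let $\mu$ be the probability measure proportional to $\phi\1_{Q'}\,dy$. By the induction hypothesis, each subcube of generation $i\le n$ has $\mu$-mass at most $2(\ell_i/\ell)^{d-4\alpha}$. Also, the density of $\mu$ is at most $2\ell^{-d}(\ell/\ell_n)^{4\alpha}$. A ball of radius $r\in[\ell_i,\ell_{i-1}]$ meets at most $C_d(r/\ell_i)^d$ cubes of generation $i$. These bounds give, for all $z$ and $r\le\ell$,
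\[
\mu(B(z,r))\le C_dM^{4\alpha}(r/\ell)^{d-4\alpha}\le2C_d(r/\ell)^{d-1}.
\]
The last bound is trivial for $r>\ell$. By \eqref{gauss}, $\int p_s(z,y)\mu(dy)\le Cs^{-1/2}\ell^{1-d}$ for all $z$ and $s\le\ell^2$.

Take a compact set $E\subset Q'\cap\{w\le t\}$ with $\mu(E)\ge1/2$, and let $\chi$ be the density of $\mu|_E$. For $y\in\overline{Q'}$, the lower bound in \eqref{gauss} and the strong Markov property yield
\[
c\ell^{2-d}\le\E_y\int_0^{\ell^2}\chi(X_s)\,ds\le C\ell^{2-d}\,\PP_y(\tau_E\le\ell^2).
\]
Together with \eqref{half}, this gives $\PP_y(\tau\le2\ell^2)\ge p$ for all $y\in\overline Q$, where $p>0$ does not depend on $M$ or $\alpha$.

Let $\zeta$ be the exit time from the interior of $Q$. A fraction $2^{-d}$ of the children lie at distance at least $\ell_j/4$ from $\partial Q$. For $y$ in the closure of such a child, $M$ applications of the last estimate and \eqref{exit} give
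\[
\PP_y(\tau>\zeta\wedge t_j)\le\PP_y(\tau\wedge\zeta>t_j)+\PP_y(\zeta\le t_j)\le(1-p)^M+Ce^{-cM}=:q_M.
\]
By the strong Markov property at $\zeta\wedge t_j$, these children satisfy $\omega(Q')\le q_M\omega(Q)$. Hence
\begin{equation}\label{case2}
\int_Q\phi\le\big(1-2^{-d}(1-q_M^\alpha)\big)M^{4\alpha}\Phi(Q).
\end{equation}

Now fix $M$ so large that $2^{-d}\log(1/q_M)>4\log M$. The factor multiplying $\Phi(Q)$ in \eqref{case2} equals $1$ at $\alpha=0$ and has negative derivative there. The factor in \eqref{case1} is below $1$ at $\alpha=0$. So both are at most $1$ for small $\alpha>0$, which proves \eqref{claim}.

In particular, $\int_{Q_0}\phi\le M^{-4\alpha n}=O(t^{2\alpha})$. On $\{w\le t\}$ we have $\PP_y(\tau>\ell_0^2)\le t/\ell_0^2$, and so $\PP_y(\tau>\ell_0^2)\le(t/\ell_0^2)^{1-\alpha}\phi(y)$. The lemma follows.
\end{proof}

\begin{prop}\label{Pgeo}
Let $\gamma:=\alpha/20$. Then $\bP$-a.e. on $\{0<\tau<\infty\}$, we have $P_\eps w(X_\tau)\ge\eps^{1-2\gamma}$ for all sufficiently small $\eps>0$.
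\end{prop}

\begin{proof}
It suffices to work on $\{u_0<\tau<u_1,\ X_0\in K,\ X_\tau\in K\}$, where $K$ is an open ball and $0<u_0<u_1<\infty$. Put
\[
\mathcal T(t):=\1_K(X_0)\int_{u_0}^{u_1}\1_{\{s<\tau,\ X_s\in K,\ w(X_s)\le t\}}\,ds.
\]
Consider a path on $[0,s]$ that contributes to this integral. Its reversal starts in $K\cap\{w\le t\}$ and avoids $S$ up to time $u_0$. Cover $K$ by finitely many cubes of side $\ell_0\le1$ with $\ell_0^2<u_0$. Lemma \ref{Lcube}, and Lemma \ref{Lrev} with $\eta$ small, give $\int\mathcal T(t)\,d\bP=O(t^{1+\alpha/2})$. Hence $\sum_n2^{n(1+\alpha/4)}\mathcal T(2^{-n})<\infty$ a.e. By monotonicity, $\mathcal T(t)=o(t^{1+\alpha/4})$ a.e.

Fix such a path and let $\xi=X_\tau$. For every small $t$ there is $s\in(\tau-t^{1+\alpha/4},\tau)$ with $w(X_s)>t$. Take $t=\eps^{8/(8+\alpha)}$ and $y=X_s$. Then $t^{1+\alpha/4}$ is a power of $\eps$ with exponent greater than $1$. By H\"older continuity of the path, $|y-\xi|\le\sqrt\eps$ for small $\eps$.

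By \eqref{gauss}, there are constants $c_1\in(0,1)$ and $C$ such that $p_{c_1\eps}(y,\cdot)\le Cp_\eps(\xi,\cdot)$ whenever $|y-\xi|\le\sqrt\eps\le1$. The Markov property gives $w\le r+P_rw$ for every $r>0$. Therefore
\[
\eps^{8/(8+\alpha)}<w(y)\le\eps+CP_\eps w(\xi).
\]
Since $8/(8+\alpha)<1-2\gamma$, the result follows.
\end{proof}

\subsubsection{The cost of waiting}
The last lemma links the deviation in \eqref{strong} to the subsidized problem.

\begin{lemma}\label{Ldev}
For all $x$, all $\eps\le1$, and every subsidy $k$,
\begin{align}
J^\eps(x,S)&\le e^{-\Lambda\eps}P_\eps V(x)+\int_0^\eps e^{-\Lambda s}P_sW(x)\,ds+C\eps\big(\eps+P_\eps w(x)\big)\label{dev1}\\
&\le U_k(x)-e^{-\Lambda\eps}P_\eps G_Sk(x)+C\eps\big(\eps+P_\eps w(x)\big),\label{dev2}
\end{align}
where $C$ does not depend on $x$, $\eps$ or $k$.
\end{lemma}

\begin{proof}
Let $T=\tau_S^\eps$. By \eqref{duhamel},
\[
J^\eps(x,S)=e^{-\Lambda\eps}P_\eps V(x)+\int_0^\eps e^{-\Lambda s}\,\E_x[h(T-s)f(X_T)]\,ds.
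\]
We have $0\le h(t)-(\Lambda-\rho)\delta(t)=\psi(t)\delta(t)\le C(t\wedge1)$. So the expectation is at most
\[
C(\eps+P_\eps w(x))+(\Lambda-\rho)P_\eps V(x).
\]
Lemma \ref{Lblock}(i) gives $P_\eps V\le P_sV+C\eps$ for $s\le\eps$, and $(\Lambda-\rho)V\le W$. This proves \eqref{dev1}. For \eqref{dev2}, use \eqref{super} at the constant time $\eps$, together with $U_k\ge V+G_Sk$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}(i)}]
Take $\gamma$ from Proposition \ref{Pgeo}, let $\eta=\gamma/4$, and choose $\Lambda$ as in Proposition \ref{Psub}. Let $K$ be a ball centered at $0$ with integer radius. By \eqref{v} and Proposition \ref{Psub},
\[
\sum_n2^{n(2-\gamma)}\int_K\E_y\big[e^{-\Lambda\tau}(U_{2^{-n}\1_K}-f)(X_\tau)\big]\,dy<\infty.
\]
Since $U_{\theta\1_K}$ increases with $\theta$, it follows that $\bP$-a.e. on $\{X_0\in K,\ \tau<\infty\}$,
\begin{equation}\label{small}
(U_{\theta\1_K}-f)(X_\tau)=O(\theta^{2-\gamma}),\qquad\theta\downarrow0.
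\end{equation}
Fix a path with $0<\tau<\infty$ outside these countably many null sets and that of Proposition \ref{Pgeo}. Put $\xi=X_\tau$, and choose $K$ containing $X_0$ and $B(\xi,2)$.

For $y\in B(\xi,1)$, let $\zeta$ be the exit time from $B(y,1)$ and $\sigma:=\tau\wedge\zeta\wedge1$. By It\^o's formula, $\PP_y(\zeta\le\tau\wedge1)\le\E_y|X_\sigma-y|^2\le C\E_y[\sigma]$. Hence
\[
w(y)\le\E_y[\sigma]+\PP_y(\zeta\le\tau\wedge1)\le C\,G_S\1_K(y).
\]
With \eqref{exit}, this gives $P_\eps G_S\1_K(\xi)\ge cP_\eps w(\xi)-C\eps$.

Apply \eqref{dev2} with $k=\theta\1_K$ and $\theta=\eps^{1-\gamma}$. By \eqref{small} and Proposition \ref{Pgeo}, for small $\eps$,
\begin{align*}
f(\xi)-J^\eps(\xi,S)&\ge(c\theta-C\eps)P_\eps w(\xi)-C\theta\eps-O(\theta^{2-\gamma})\\
&\ge\tfrac c2\,\eps^{2-3\gamma}-C\eps^{2-\gamma}-O(\eps^{2-3\gamma+\gamma^2})\ \ge\ \eps^{2-\gamma}.
\end{align*}
So the conclusion holds $\bP$-a.e. on $\{0<\tau<\infty\}$.

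Finally, fix $x$ and a rational $s>0$. Under $\PP_x$, the law of $X_{s+\cdot}$ is absolutely continuous with respect to $\bP$. On $\{s<\tau<\infty\}$, this shifted path has a positive entry time and the same stopping state. Taking the union over $s$ completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}(ii)}]
Take $\Lambda=\rho$, so that $W\le Cw$. Let $g:=\rho f-Lf$ on $O$, and $u:=V-f\ge0$. The first and second derivatives of a $C^2$ function vanish a.e. on its zero set. Hence a.e. $x\in S\cap O$ is a Lebesgue density point of $S$ at which either $g(x)\ne0$ or $g(y)=o(|y-x|^2)$. Fix such an $x$.

Write $\|\cdot\|_r$ for the supremum norm on $\overline{B(x,r)}$, and let $\zeta$ be the exit time from $B(x,2r)$. The following estimates are uniform in $y\in\overline{B(x,r)}$ as $r\downarrow0$. For fixed $\eta>0$, \eqref{gauss} gives $\PP_y(\tau>\eta r^2)\le\PP_y(X_{\eta r^2}\notin S)\to0$. With \eqref{exit} and $\E_y[\zeta^2]=O(r^4)$, this implies
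\[
\PP_y(\zeta<\tau)=o(1),\qquad\E_y[\tau\wedge\zeta]=o(r^2).
\]
By \eqref{rep} and It\^o's formula,
\[
u(y)=\E_y\Big[\int_0^{\tau\wedge\zeta}e^{-\rho s}(W-g)(X_s)\,ds+e^{-\rho\zeta}u(X_\zeta)\1_{\{\zeta<\tau\}}\Big].
\]
This identity and the strong Markov property give
\[
\|w\|_r\le o(r^2)+o(1)\|w\|_{2r},\qquad\|u\|_r\le o(r^2)\big(\|w\|_{2r}+\|g\|_{2r}\big)+o(1)\|u\|_{2r}.
\]
A bounded function $m\ge0$ with $m(r)\le o(r^q)+o(1)m(2r)$ is $o(r^q)$, as one sees by dividing by $r^q$ and iterating. Thus $\|w\|_r=o(r^2)$ and $\|u\|_r=o(r^2)$. If $g(x)=0$, then also $\|u\|_r=o(r^4)$.

Suppose $g(x)=0$. Let $A=B(x,r)$, $\theta=\eta r^2$ and $k=\theta\1_A$. Stop at the constant time $r^2$ in the definition of $U_k$. By \eqref{gauss} and It\^o's formula, localized using \eqref{exit}, we get $U_k\ge f+c\eta r^4-o(r^4)$ on $A$. Also, $u+G_Sk\le u+C\theta w=o(r^4)$ on $A$. Hence $v_k\ge c\eta r^4-o(r^4)$ on $A$. For $\eta<c/C_0$ and small $r$, this contradicts Lemma \ref{Lblock}(ii) with $K=B(x,1)$.

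So $g(x)\ne0$. By Lemma \ref{Lblock}(i),
\[
f(x)=V(x)\ge e^{-\rho\eps}P_\eps f(x)=f(x)-\eps g(x)+o(\eps),
\]
and thus $g(x)>0$. Since $P_\eps u(x)$ and $P_\eps w(x)$ are $o(\eps)$, \eqref{dev1} gives $J^\eps(x,S)\le f(x)-\eps g(x)+o(\eps)$.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

Realize $X$ as a discrete chain with transition matrix $\Pi$ that moves at the rings of a Poisson clock of rate $\lambda$. Let $V_t(x):=\E_x[\delta(t+\tau_S)f(X_{\tau_S})]$, so that $\delta(t)V_0\le V_t\le V_0$.

Log-subadditivity gives $\delta(t)\ge\lim_n\delta(t/n)^n=e^{-\rho t}$. As $\delta$ is not exponential, the inequality is strict for some $t$, and hence for all larger $t$. Therefore $\beta>\lambda/(\lambda+\rho)$, that is,
\begin{equation}\label{gap}
r_\lambda<\rho.
\end{equation}
This observation, and the deletion of one state in the next lemma, are taken from \cite[Section 2.1]{BZZ}.

\begin{lemma}\label{Lone}
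For every state $x$, we have $\int_0^\infty\lambda e^{-\lambda t}\,\Pi V_t(x)\,dt\le V_0(x)$. In particular, $\Pi V_0\le V_0/\beta$.
\end{lemma}

\begin{proof}
For $x\notin S$ equality holds. Suppose the inequality fails at some $x\in S$. Let $\sigma_0=\tau_S$. If $\sigma_n<\infty$ and $X_{\sigma_n}=x$, let $\sigma_{n+1}$ be the first time in $S$ at or after the next ring. Otherwise let $\sigma_{n+1}=\sigma_n$.

By log-subadditivity and the strong Markov property, $\E_y[\delta(\sigma_n)f(X_{\sigma_n})]$ is nondecreasing in $n$ for every $y$. For $y=x$, it increases strictly at the first step. Either $\sigma_n=\tau_{S\setminus\{x\}}$ eventually, or $\sigma_n\to\infty=\tau_{S\setminus\{x\}}$. So the limit is $J(y,S\setminus\{x\})$. Hence $S\setminus\{x\}$ is mild and strictly better than $S$ at $x$, a contradiction.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T2}}]
(i) For $x\in S$, Lemma \ref{Lone} gives
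\[
J^\eps(x,S)=e^{-\lambda\eps}\sum_{n\ge0}\frac{(\lambda\eps)^n}{n!}\Pi^nV_\eps(x)\le f(x)\,e^{-\lambda\eps}\big(\delta(\eps)-1+e^{\lambda\eps/\beta}\big).
\]
The factor multiplying $f(x)$ depends only on $\lambda$, $\delta$ and $\eps$. It equals $1-(\rho-r_\lambda)\eps+o(\eps)$, so \eqref{gap} proves (i).

(ii) We have $\delta_{n+1}(0)\ge\beta\delta_n(0)\ge\beta\delta_n(t)$. Also, $\lambda\delta(t)-\delta'(t)\to\lambda+\rho>\lambda/\beta$ as $t\downarrow0$. Hence $t_*>0$.

For $n=0$, the inequality in \eqref{tstar} reads $-\delta'(t)/\delta(t)<r_\lambda$. If it never held, then $\delta(t)\le e^{-r_\lambda t}$ for all $t$. Both sides integrate to $\beta$ against $\lambda e^{-\lambda t}dt$, so $\delta$ would be exponential. Hence $t_*<\infty$.

Log-subadditivity gives $|\delta'|\le\rho$, so Dynkin's formula applies. For a bounded stopping time $\zeta$,
\begin{equation}\label{dynkin}
\E_x[\delta(\tau_S^\zeta)f(X_{\tau_S^\zeta})]-J(x,S)=\E_x\int_0^\zeta\mathcal A_t(X_t)\,dt,\qquad\mathcal A_t:=\partial_tV_t+\lambda(\Pi V_t-V_t).
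\end{equation}
Conditioning on the first ring shows that $\mathcal A_t=0$ off $S$. Let $y\in S$. Splitting according to the number of further steps needed to reach $S$, we can write $\Pi V_t(y)=\sum_nm_n\delta_n(t)$, with $m_n\ge0$ independent of $t$. Lemma \ref{Lone} says that $\sum_nm_n\delta_{n+1}(0)\le f(y)$. For $t<t_*$, it follows that
\[
\mathcal A_t(y)=\lambda\sum_nm_n\delta_n(t)-(\lambda\delta(t)-\delta'(t))f(y)\le0.
\]
This proves \eqref{adaptive}.

For sharpness, let $t>t_*$. Choose $s<t$ and $n$ for which the inequality in \eqref{tstar} holds at $s$. Consider the chain
\[
x_0\to x\to y_1\to\dots\to y_n\to z,
\]
in which every arrow has rate $\lambda$ and $z$ is absorbing. Let $f(z)=1$, let $f(x)$ be slightly larger than $\delta_{n+1}(0)$, and let $f=0$ elsewhere. Every mild equilibrium contains $x$ and $z$, and $S=\{x,z\}$ is optimal mild. Moreover,
\[
\mathcal A_s(x)=\lambda\delta_n(s)-(\lambda\delta(s)-\delta'(s))f(x)>0.
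\]
Start at $x_0$. Let $\zeta$ be the first jump time if that is at most $s$, and let $\zeta=s+\eta$ otherwise. In the second case, one jump during $(s,s+\eta)$ leads to $x$, while reaching $z$ takes at least two. So the right side of \eqref{dynkin} is at least $c\eta^2-O(\eta^3)$. For small $\eta$ this is positive and $\zeta\le t$.
\end{proof}

\section{Examples illustrating the horizon in Theorem \ref{T2}}

For weighted discount functions, only the term $n=0$ in \eqref{tstar} matters.

\begin{prop}
Let $\delta(t)=\int e^{-rt}F(dr)$, where $F$ is a nondegenerate probability measure on $(0,\infty)$ with finite mean. Then $t_*$ is the unique solution of $-\delta'(t)/\delta(t)=r_\lambda$.
\end{prop}

\begin{proof}
The rate $-\delta'/\delta$ decreases strictly from $\rho>r_\lambda$, and we saw above that it falls below $r_\lambda$. So there is a unique solution $t_0$, and $t_*\le t_0$.

The probability measures
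\[
\mu(dr):=\frac{e^{-rt_0}}{\delta(t_0)}F(dr),\qquad\nu(dr):=\frac{\lambda}{\beta(\lambda+r)}F(dr)
\]
both have mean $r_\lambda$. The density $d\nu/d\mu$ is a constant times $e^{rt_0}/(\lambda+r)$. It is convex and tends to infinity, so it is at most $1$ exactly on a bounded interval. Subtracting from a convex function $\phi$ its chord over this interval shows that $\int\phi\,d\mu\le\int\phi\,d\nu$. With $\phi(r)=(\lambda/(\lambda+r))^n$, this reads $\delta_n(t_0)/\delta(t_0)\le\delta_{n+1}(0)/\beta$.

By log-convexity of $\delta$, the ratio $\delta_n/\delta$ is nondecreasing. Hence, for $t\le t_0$,
\[
\frac{\lambda\delta_n(t)}{\delta_{n+1}(0)\delta(t)}\le\frac\lambda\beta=\lambda+r_\lambda\le\lambda-\frac{\delta'(t)}{\delta(t)}.
\]
So $t_*\ge t_0$.
\end{proof}

For the hyperbolic discount function $\delta(t)=1/(1+t)$, this gives $t_*=1/r_\lambda-1$. As $\lambda\to\infty$, we have $\beta=1-\lambda^{-1}+2\lambda^{-2}+O(\lambda^{-3})$, and so $\lambda t_*\to1$. The sharp horizon is asymptotically one mean holding time.

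\section{The exceptional set in Theorem \ref{T1}}\label{S4}

We check that the conclusion of Theorem \ref{T1} cannot be extended to every point of $S$. Let $X$ be Brownian motion in $\R^d$ with $d$ large, let $\delta$ satisfy Assumption \ref{A2}, and take $\Lambda=\rho$. Put $c_d:=\kappa/(4d)<\rho$. Choose a continuous function $g$ with
\[
c_d(|x|^2\wedge1)\le g\le\rho,\qquad g(x)=c_d|x|^2\text{ near }0,\qquad g=\rho\text{ outside }B(0,r_0).
\]
Let $f:=G_\emptyset g\le1$, and take $r_0<1$ so small that $f(0)\ge1/2$. Then
\[
J^\eps(0,\R^d)=\delta(\eps)e^{\rho\eps}\Big(f(0)-\int_0^\eps e^{-\rho s}P_sg(0)\,ds\Big)=f(0)+\kappa\Big(\frac{f(0)}2-\frac18\Big)\eps^2+o(\eps^2).
\]
So the mild equilibrium $\R^d$ is not strong at $0$. We show that it is optimal when $d$ is large.

Let $R$ be mild and $\phi:=G_R1\le1/\rho$. Then $W_R\le\bar h\wedge C_1\phi$, where $\bar h<\rho$ and $C_1$ depend only on $\delta$. By \eqref{rep}, $G_R(W_R-g)=J(\cdot,R)-f\ge0$. Integrate this over $B(0,n)$, use the symmetry of $G_R$, and let $n\to\infty$. With $B=B(0,1)$, we obtain
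\begin{equation}\label{ex1}
c_dI_1+(\rho-\bar h)I_2\le C_1I_0,\qquad I_0:=\int_B\phi^2,\quad I_1:=\int_B|x|^2\phi,\quad I_2:=\int_{B^c}\phi.
\end{equation}
In particular, $\phi$ is integrable.

Since $\phi\le t+P_t\phi$, we have $-\frac12\Delta\phi\le1$ in the sense of distributions. The next two integrations by parts are carried out for the smooth function $P_t\phi$, which satisfies the same inequality, and we then let $t\downarrow0$. Testing against $\phi^2$ gives $\int\phi|\nabla\phi|^2\le\int\phi^2$. The field $x/(|x|\vee1)$ has divergence $d$ on $B$ and nonnegative divergence elsewhere, so $dI_0\le2\int(|x|\wedge1)\phi|\nabla\phi|$. By the Cauchy--Schwarz inequality and \eqref{ex1},
\[
dI_0\le2(I_1+I_2)^{1/2}(I_0+I_2/\rho)^{1/2}\le C\sqrt d\,I_0,
\]
where $C$ depends only on $\delta$. For $d>C^2$ this forces $I_0=0$, and then $I_2=0$. Since $\phi\le t+P_t\phi$, we get $\phi\equiv0$. Thus $J(\cdot,R)=f$ for every mild $R$, and $\R^d$ is an optimal mild equilibrium.

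\end{document}
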